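# Sharp Minimax Exponents for Sparse Additive Soft Trees with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft trees are a differentiable choice of shape function for sparse additive models. For bounded weights and a Lipschitz activation, Ibrahim, Afriat, Behdin and Mazumder proved prediction rates of $n^{-2/3}$ for main effects and nearly $n^{-1/2}$ for pairwise interactions, with constants exponential in the depth $d$. We determine how far these rates can be improved in fixed-design Gaussian regression. Up to logarithms and the cost of selection, the least squares error per component is at most $\min\{2^d/n,(d/n)^{3/4}\}$ for main effects and $\min\{2^d/n,(d^2/n)^{2/3}\}$ for interactions. For the smooth-step activation, the second terms improve to $(\sqrt d/n)^{6/7}$ and $(d/n)^{7/9}$. We prove minimax lower bounds on worst-case designs that match up to logarithms, provided the risk is small and the depth and weight bound exceed constants. They use a worst-case Lipschitz activation in the first case and trees with biases in the second. Finally, for every Lipschitz activation with $\phi(0)=1/2$, we identify the best exponent of $n$ attainable at polynomial cost in depth. It is determined by the singular values of the family of single splits.

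## 1 Introduction

An additive model with pairwise interactions has the form
$$f(x)=\sum_j f_j(x_j)+\sum_{j<k}f_{j,k}(x_j,x_k).\tag{1}$$
It is easy to inspect when few components are nonzero. The GRAND-SLAMIN framework of Ibrahim et al. [7] fits such models with soft trees as components, optionally under hierarchy constraints. Its analysis treats a tree as an arbitrary Lipschitz function, with Lipschitz constant of order $d2^d$. The resulting rates agree with those of first-order Sobolev classes, but no lower bound for trees is given.

At fixed depth the rates are easy to improve, since counting parameters gives $2^d\log n/n$. That bound is empty once $d\ge\log_2n$, which leaves three questions. (i) Which power of $n$ is attainable without an exponential cost in depth? (ii) What is the true cost of depth? (iii) How do the answers depend on the activation?

Our starting point is a local expansion. On a small cube, a deep tree is a combination of products of split increments, and products with many factors carry very little total weight. Conversely, a deep tree can find the cube containing its input and run a separate ensemble there.

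**Contributions.** Weights are bounded throughout, and $t=1,2$ denotes the order of the components.

1. For every Lipschitz activation and every bounded design, we bound the error per component by $(d^t/n)^{(t+2)/(2t+2)}$, up to logarithms and the cost of selection. For the smooth-step activation we obtain $(d^{t/2}/n)^{(t+5)/(2t+5)}$ (Theorem 1).
2. Under mild size conditions, these bounds and the parameter count are together optimal up to logarithms, in both $n$ and $d$ (Theorem 2). The first lower bound uses a constructed activation, and the second uses biases.
3. For each fixed Lipschitz activation with $\phi(0)=1/2$, the best exponent at polynomial cost in depth is $2/(2+q^*)$, where $q^*$ is a spectral index of the splits (Theorem 3). Convex combinations of stumps already force this exponent.

## 2 Related Work

**Soft trees.** Soft trees originate in hierarchical mixtures of experts [9], and the smooth-step activation was introduced for them in [6]. Approximation and estimation have been studied for smooth targets [8, 13]. Capacity has been bounded by counting parameters, at exponential cost in depth [2]. The closest work is [7], which concerns the same class and estimator as this paper. Table 1 compares the bounds.

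**Shallow networks.** Convex hulls of small dictionaries have small entropy [3]. Siegel and Xu [20] found the sharp entropy numbers $m^{-1/2-(2k+1)/(2t)}$ for convex hulls of ReLU$^k$ ridge functions; see [19, 25] for uniform approximation and regression. Our smooth-step exponents in $n$ correspond to their case $k=2$, and $n^{-6/7}$ is the classical rate for second derivatives of bounded variation [14]. Those results do not cover products of splits or depth. Nakhleh and Nowak [17] prove a related depth saturation result for univariate norm-bounded ReLU networks.

**Sparse additive models.** The division of the risk into a selection term and a sum of component terms is familiar from [18].

Table 1: Error per component, omitting logarithms and selection.

| Source | Activation | Main effects | Interactions |
|---|---|---|---|
| [7], Theorem 1 | Lipschitz | $(d^24^d/n)^{2/3}$ | $(d^38^d/n)^{1/(2+1/e)}$ |
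| [7], Theorem 2 (fixed $d$) | Lipschitz | – | $n^{-1/2+o(1)}$ |
| Parameter count | Lipschitz | $2^d/n$ | $2^d/n$ |
| This paper | Lipschitz | $(d/n)^{3/4}$ | $(d^2/n)^{2/3}$ |
| This paper | smooth-step | $(\sqrt d/n)^{6/7}$ | $(d/n)^{7/9}$ |

## 3 Problem Formulation

### 3.1 Soft trees

A *split* is a function $g(x)=\phi(w^\top x+b)$ on $[-1,1]^t$. A soft tree of depth $d$ has a split $g_v$ at each internal node of a complete binary tree and a value $o_l$ at each leaf. At node $v$, the input moves left with probability $g_v(x)$, in which case we say that the split *fires*. The output $f(x)$ is the expected leaf value.

A tree is *bias-free* if every $b$ is zero. The model in [7] has biases, which are omitted from its notation and analysis. Our statements cover both versions unless one is specified.

**Smooth-step function.** Let $S(u)=3u^2-2u^3$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right. The smooth-step activation of width $\gamma$ is $\phi(u)=S(u/\gamma+1/2)$.

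### 3.2 Sparse additive models

Let $\mathcal F$ consist of the models (1) with at most $s$ selected components, each a soft tree of depth $d$. For $t=1$, only main effects are allowed. We may also require that one or both parents of each selected interaction be selected. All results hold with either of these hierarchy constraints or with neither.

## 4 Statistical Theory

**Model Setup.** We observe $y_i=y_i^*+\varepsilon_i$ at fixed points $x_1,\dots,x_n\in[-1,1]^p$, with independent $\varepsilon_i\sim N(0,\sigma^2)$ and $n,p\ge2$. This includes the designs of [7], which lie in the Euclidean unit ball. Write $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$, with norm $\|\cdot\|_n$. As in [7], we assume:

**(A1)** The activation $\phi:\mathbb R\to[0,1]$ is $L$-Lipschitz.

**(A2)** All weights satisfy $\|w\|_2,|b|,|o_l|\le B$, where $B\ge1$.

The constants $C,c$ and those in $\lesssim$ depend only on $B,L,\sigma$. For the smooth-step, $L=3/(2\gamma)$.

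We say that *least squares has rate $\rho$* if the following holds for every design, every $y^*$ and every $\zeta>0$. With probability at least $1-e^{-\zeta}$, all $\hat f,f^*\in\mathcal F$ with $\|y-\hat f\|_n\le\|y-f^*\|_n$ satisfy
$$\|\hat f-y^*\|_n\le\|f^*-y^*\|_n+C\Big(s\rho+\frac{s\log p+\zeta}{n}\Big)^{1/2}.\tag{2}$$
This covers the estimator and oracle of [7]. It also implies $\mathfrak R\lesssim s\rho+s\log p/n$ for the minimax risk
$$\mathfrak R=\sup_{x_1,\dots,x_n}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F}\ \mathbb E_f\|\tilde f-f\|_n^2 .$$

**Main Results.** We index the Lipschitz case by $\kappa=1$ and the smooth-step case by $\kappa=2$. Set
$$\alpha_1=\frac{t+2}{2t+2},\qquad \alpha_2=\frac{t+5}{2t+5},\qquad \rho_\kappa=\min\Big\{\frac{2^d}{n},\Big(\frac{d^{t/\kappa}}{n}\Big)^{\alpha_\kappa}\Big\}.$$

**Theorem 1.** *Under (A1) and (A2), least squares has rate*
$$\min\Big\{\frac{2^d\log n}{n},\ \Big(\frac{d^{t/\kappa}}{n}\Big)^{\alpha_\kappa}(\log n)^{1-\alpha_\kappa}\Big\}$$
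*with $\kappa=1$. For the smooth-step activation, this also holds with $\kappa=2$.*

Thus prediction remains consistent for trees with vastly more leaves than observations. The next result shows that no estimator improves these powers of $n$ and $d$.

**Theorem 2.** *Let $B\ge20$, $s\ge3$, $p\ge s^2$, $d\ge C$ and $s\rho_\kappa+s\log p/n\le c$. Then*
$$\mathfrak R\gtrsim\frac{s\log p}{n}+s\cdot\begin{cases}\rho_\kappa,&d\ge2\log_2n,\\ \min\{2^d/n,\ n^{-\alpha_\kappa}\},&d<2\log_2n,\end{cases}$$
*in each of the following settings.*

*(1) $\kappa=1$, the trees are bias-free, and $\phi$ is a suitable $1$-Lipschitz activation depending on $n$ and $d$.*

*(2) $\kappa=2$, the trees have biases, and $\phi$ is the smooth-step with $\gamma\le1$.*

Theorems 1 and 2 differ by a factor $O(\log^{1/3}n)$ when $d\ge2\log_2n$, and by $O(\log^{5/3}n)$ otherwise. For $s=3$, the design giving the second term lies in the Euclidean unit ball. Taking $d=\lceil2\log_2n\rceil$ therefore settles question (i) in the setting of [7]. A risk bound $2^{o(d)}n^{-a}$ that is uniform over $1$-Lipschitz activations requires $a\le3/4$ for main effects and $a\le2/3$ for interactions.

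We next treat an arbitrary fixed activation. A *weighted matrix* of a function family $\mathcal H$ is a finite matrix
$$X=\big[\sqrt{\mu_i\nu_k}\;h_k(x_i)\big]_{i,k},$$
where $h_k\in\mathcal H$, the $x_i$ lie in the domain, and $\mu,\nu$ are probability vectors. Repetitions are allowed. Write $\tau_1\ge\tau_2\ge\cdots$ for singular values and $\mathcal G$ for the family of admissible splits. Define
$$\|\mathcal H\|_q^q=\sup_X\sum_j\tau_j(X)^q,\qquad q^*=\inf\{q>0:\|\mathcal G\|_q<\infty\}.$$

**Theorem 3.** *Under (A1) and (A2), $q^*\le2t/(t+2)$. With constants that may also depend on $\phi$ and $q$, the following hold.*

*(1) For every $q>q^*$, least squares has rate $d^Cn^{-2/(2+q)}$.*

*(2) Suppose $\phi(0)=1/2$, and fix $p\ge s\ge3$ and $0<q<q^*$. For infinitely many $n$, we have $\mathfrak R\gtrsim s\,n^{-2/(2+q)}$ at every depth $d\ge\log_2n$.*

*(3) With biases and $B\ge20$, every number in $(0,2t/(t+2)]$ equals $q^*$ for some nondecreasing Lipschitz activation with $\phi(0)=1/2$.*

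The definition of $q^*$ involves no products of splits, and the hard functions in part (2) are convex combinations of stumps. By part (3), each of the exponents $3/4$ and $2/3$ is sharp for a fixed monotone activation when biases are present.

**Discussion of previous work.** Appendix C.5 of [7] compares its rates with first-order Sobolev rates, noting that the smooth-step is not twice differentiable. Theorem 1 shows that this benchmark is pessimistic for every Lipschitz activation, even at depth polylogarithmic in $n$. Appendix A.6 explains why.

## 5 Conclusion

We determined the exponents of sample size and depth for bounded-weight additive soft trees, for the worst Lipschitz activation and for the smooth-step with biases. For general activations with $\phi(0)=1/2$, we reduced the sample-size exponent to a spectral property of single splits. The logarithmic gaps remain open, as does a matching lower bound for bias-free smooth-step trees. The factor $s$ in our lower bounds uses designs in the cube, and we do not claim that it is sharp in the Euclidean ball.

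## References

[1] A. B. Aleksandrov and V. V. Peller. Hankel and Toeplitz–Schur multipliers. *Math. Ann.*, 2002.

[2] E. Amaldi, A. Consolo and A. Manno. On multivariate randomized classification trees: $l_0$-based sparsity, VC dimension and decomposition methods. arXiv:2112.05239.

[3] K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 1990.

[4] F. Bartel, M. Schäfer and T. Ullrich. Constructive subsampling of finite frames with applications in optimal function recovery. *Appl. Comput. Harmon. Anal.*, 2023.

[5] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[6] H. Hazimeh, N. Ponomareva, P. Mol, Z. Tan and R. Mazumder. The tree ensemble layer: Differentiability meets conditional computation. *ICML*, 2020.

[7] S. Ibrahim, G. I. Afriat, K. Behdin and R. Mazumder. GRAND-SLAMIN' interpretable additive modeling with structural constraints. *NeurIPS*, 2023.

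[8] W. Jiang and M. Tanner. Hierarchical mixtures-of-experts for exponential family regression models: Approximation and maximum likelihood estimation. *Ann. Statist.*, 1999.

[9] M. Jordan and R. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Comput.*, 1994.

[10] R. Karp and R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.

[11] J. Klusowski and A. Barron. Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828.

[12] V. Koltchinskii. Sparse recovery in convex hulls via entropy penalization. *Ann. Statist.*, 2009.

[13] A. Linero and Y. Yang. Bayesian regression tree ensembles that adapt to smoothness and sparsity. *J. R. Stat. Soc. B*, 2018.

[14] E. Mammen and S. van de Geer. Locally adaptive regression splines. *Ann. Statist.*, 1997.

[15] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 1992.

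[16] C. McCarthy. $c_p$. *Israel J. Math.*, 1967.

[17] J. Nakhleh and R. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546.

[18] G. Raskutti, M. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR*, 2012.

[19] J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[20] J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

[21] A. Tal. Towards optimal separations between quantum and randomized query complexities. *FOCS*, 2020.

[22] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] H. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[24] M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

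[25] Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561.

# Supplementary Material

## A Proofs of Main Results

### A.1 Preliminaries

Any adaptive procedure that tries at most $d$ splits and returns a value in $[-B,B]$ defines a tree of depth $d$, after short paths are padded. In particular, a product of trees with leaves in $[-1,1]$ is a tree, and the depths add. Let $\mathcal C_d$ be the closed convex hull of the depth-$d$ trees with leaves in $[-1,1]$. This set is symmetric.

A hyperplane *crosses* a group of points if the group has points strictly on both sides. Besides Gaussian concentration, Fano's inequality and the Varshamov–Gilbert bound [22, 24], we use four known facts.

**(F1) Partition theorem [15].** For $2\le k<N$, any $N$ points in the plane can be partitioned into groups with sizes in $[k,2k)$ so that every line crosses $O(\sqrt{N/k})$ groups. This extends to repeated points: perturb them and take a subsequence with a constant partition, noting that crossing is an open condition.

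**(F2) Schatten inequality [16].** For $0<q\le1$, the map $X\mapsto\sum_j\tau_j(X)^q$ is subadditive.

**(F3) Van Trees inequality [23].** Let $y=X\omega+\varepsilon$ and $\Gamma=X^\top X/n$. Under the prior $\prod_j\cos^2(\pi\omega_j/2)$ on $[-1,1]^M$, every estimator of $\omega$ has error matrix at least $(n\Gamma/\sigma^2+\pi^2I)^{-1}$. Hence, if $\Gamma$ has $M'$ eigenvalues at least $\lambda$, the minimax prediction risk over this cube is $\gtrsim M'\min\{\lambda,1/n\}$.

**(F4) Ingham-type inequality.** There is an absolute $C_0\ge1$ such that, for finitely many $C_0R$-separated frequencies in $\mathbb R^t$, the average of $|\sum_\xi c_\xi e^{i\xi^\top x}|^2$ over any cube of side $1/(8R)$ is $\gtrsim\sum|c_\xi|^2$. Indeed, rescale to $R=1$ and integrate against a smooth bump supported in the cube. Its Fourier transform is $O(\|\xi\|^{-3})$, so the off-diagonal row sums of the Gram matrix are $O(C_0^{-3})$.

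### A.2 Technical Lemmas

The first two lemmas use the familiar division into a subspace and a small residual; see, for example, [12].

**Lemma A.1.** *Suppose that, on any $n$ points of $[-1,1]^t$, the trees lie in $\bigcup_{V\in\mathcal V}(V+\mathcal K)$. Here $\mathcal V$ has at most $e^D$ subspaces of dimension at most $D$, and $\mathbb E\sup_{z\in\mathcal K}|\langle\varepsilon,z\rangle_n|\le W$. Then least squares has rate $D/n+W$.*

*Proof.* We may take $\mathcal K$ convex and symmetric. When $t=2$, a main effect is a tree that ignores one input. So the hypothesis applies to each of the at most $p^2$ components.

The difference $\hat f-f^*$ is a sum of $2s$ trees, some possibly zero. It therefore lies in one of at most $(p^2e^D)^{2s}$ sets $V'+\mathcal K'$, where $\dim V'\le2sD$ and $\mathcal K'$ has Gaussian width at most $2sW$. Fix one such set, let $\Pi$ project onto $V'$, and put
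$$Z=\sup\{\langle\varepsilon,h\rangle_n:h\in V'+\mathcal K',\ \|h\|_n\le r\}.$$
For $h=v+z$, we have $\langle\varepsilon,h\rangle_n=\langle\Pi\varepsilon,h\rangle_n+\langle(I-\Pi)\varepsilon,z\rangle_n$. Since $(I-\Pi)\varepsilon$ is a conditional expectation of $\varepsilon$, Jensen's inequality gives
$$\mathbb EZ\le\sigma r\sqrt{2sD/n}+2sW.$$
Also, $Z$ is $r/\sqrt n$-Lipschitz in $\varepsilon$. Take $r^2=C\{sW+(sD+s\log p+\zeta)/n\}$. By concentration and a union bound, $Z\le r^2$ for all the sets with probability at least $1-e^{-\zeta}$.

Each set is star-shaped, so on this event $\langle\varepsilon,\hat f-f^*\rangle_n\le r^2+r\|\hat f-f^*\|_n$. Put $a=\|\hat f-y^*\|_n$ and $b=\|f^*-y^*\|_n$. Comparing residual sums of squares gives $a^2\le b^2+2r^2+2r(a+b)$, whence $a\le b+4r$. ∎

For the upper bounds, cut $[-1,1]^t$ into $R^t$ equal cubes. On a cube $Q$ with center $x_Q$, write $x=x_Q+z/R$ with $z\in[-1,1]^t$. Let $\mathcal H^k$ denote the products of $k$ members of $\mathcal H$, with $\mathcal H^0=\{1\}$.

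**Lemma A.2.** *Let $R\ge\sqrt d$ and fix $0<q\le1$. Suppose each cube carries a family $\mathcal H$ of functions bounded by $1$ such that:*

*(i) on the cube, every tree is a linear combination of members of $\bigcup_k\mathcal H^k$, with total absolute coefficient at most $C2^{-k}$ on $\mathcal H^k$;*

*(ii) for $\eta\le1$, $\mathcal H$ has a uniform $\eta$-net of size at most $(Cd/\eta)^3$;*

*(iii) for every $m\ge1$ and every finite list of points in the cube, some subspace of dimension at most $Cm$ approximates every $h\in\mathcal H^k$, for all $k$, with root mean square error at most $C(k+1)^3m^{1/2-1/q}$.*

*Then least squares has rate $(R^t/n)^{2/(2+q)}(\log n)^{q/(2+q)}$.*

*Proof.* If $R^t>n$, use Lemma A.1 with $V=\mathbb R^n$. Otherwise $d\le n^2$. Set
$$m=\big\lceil(n\log n/R^t)^{q/(2+q)}\big\rceil,\qquad\delta=m^{1/2-1/q},\qquad\eta=\delta/\sqrt n.$$
Assign each design point to one cube containing it. Let $Q$ receive $n_Q$ points, and let $\Pi_Q$ project onto the subspace in (iii).

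By (ii), $\mathcal H^k$ has an $\eta$-net of size at most $(Cdk/\eta)^{3k}$ for $k\ge1$. The logarithm of this size is $O((k+1)^2\log n)$. The Gaussian maximal inequality gives
$$\mathbb E\sup_{h\in\mathcal H^k}|\varepsilon_Q^\top(I-\Pi_Q)h|\lesssim(k+1)^4\delta\sqrt{n_Q\log n}+n_Q\eta,$$
and the first term dominates. Sum over $k$ using (i), and over cubes using $\sum_Q\sqrt{n_Q}\le\sqrt{R^tn}$. Lemma A.1 applies to the direct sum of the subspaces, with $D\lesssim R^tm$ and $W\lesssim\delta\sqrt{R^t\log n/n}$. Substituting $m$ finishes the proof. ∎

The next lemma supplies (i). Counting by sets of levels is standard in the Fourier analysis of Boolean decision trees [21].

**Lemma A.3.** *Write each split as $g_v=a_v+e_v$. For a leaf $l$ with ancestors $v_1,\dots,v_d$, let $a_{i,l}$ be $a_{v_i}$ or $1-a_{v_i}$ according as the path turns left or right. Then*
$$f=\sum_l\sum_{U\subseteq[d]}c_{l,U}\prod_{i\in U}e_{v_i},\qquad c_{l,U}=\pm o_l\prod_{i\notin U}a_{i,l}.$$
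*If the $a_v$ are complex numbers with $|a_v|+|1-a_v|\le1+1/d$, then*
$$\sum_l\sum_{|U|=k}|c_{l,U}|\le 3B\,\frac{(2d)^k}{k!}.$$

*Proof.* Expand the product along each path. For the bound, fix $U$ and sum over leaves from the bottom of the tree upward. A level in $U$ contributes a factor $2$, and any other level contributes at most $1+1/d$. There are at most $d^k/k!$ choices of $U$. ∎

For the smooth-step, we need groups that are both small and rarely crossed, a combination also used in [19].

**Lemma A.4.** *Let $J$ be a power of two. Any $N$ points of $[-1,1]^t$ can be partitioned into $O(J^t)$ groups $G$, with diameters $\delta_G$, such that for every hyperplane*
$$\sum_G|G|\delta_G^6+\sum_{G\text{ crossed}}|G|\delta_G^4\lesssim NJ^{-5}.$$

*Proof.* First partition into $O(J^t)$ groups so that the groups crossed by any one hyperplane hold $O(N/J)$ points. Use one group if $J=1$, and singletons if $N\le2J^t$. Otherwise use consecutive blocks for $t=1$, and (F1) with $k=\lceil N/J^2\rceil$ for $t=2$.

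Integrating over axis-parallel hyperplanes gives $\sum|G|\delta_G\lesssim N/J$. Thus, for a large absolute $C$, the groups with $\delta_G>C/J$ hold at most $N/64$ points. Keep the other groups, which contribute $O(NJ^{-5})$ to the displayed sum.

Repeat on the remaining points with $J/2$, and so on. When $J$ reaches $1$, every group is kept. The contributions total $O\big(\sum_i64^{-i}N(J/2^i)^{-5}\big)=O(NJ^{-5})$, and the group counts sum to $O(J^t)$. ∎

For $q\le1$, the quantity $\|\mathcal H\|_q$ is a Schur multiplier norm on the Schatten class of index $q$. The product inequality below is the algebra property of such multipliers; see [1].

**Lemma A.5.** *Let $0<q\le1$. Then $\|\mathcal H^k\|_q\le\|\mathcal H\|_q^k$ and $\|\bigcup_k\mathcal H_k\|_q^q\le\sum_k\|\mathcal H_k\|_q^q$. On any finite list of points, some subspace of dimension at most $2m$ approximates every $h\in\mathcal H$ with mean square error at most $2m^{1-2/q}\|\mathcal H\|_q^2$.*

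*Proof.* A weighted matrix of products $h_kh'_k$ is the entrywise product of $H=[h_k(x_i)]$ and a weighted matrix of the $h_k'$. If the latter has singular value decomposition $\sum_j\tau_ja_jb_j^\top$, the product equals
$$\sum_j\tau_j\operatorname{diag}(a_j)\,H\operatorname{diag}(b_j).$$
Up to row and column signs, each $\operatorname{diag}(a_j)H\operatorname{diag}(b_j)$ is a weighted matrix of $\mathcal H$. Fact (F2) and induction give the product bound. The union bound follows from (F2) by splitting the columns.

For the last claim, identify $h$ with its vector of values divided by the square root of the number of points. For any finitely supported probability $\nu$ on $\mathcal H$, let $P$ project onto the top $m$ left singular vectors of the corresponding weighted matrix. Then
$$\mathbb E_\nu\, h^\top(I-P)h=\sum_{j>m}\tau_j^2\le m^{1-2/q}\|\mathcal H\|_q^2.$$
The left side is affine in each of $P$ and $\nu$. The minimax theorem on the compact convex set $\{0\preceq P\preceq I,\ \operatorname{tr}P\le m\}$ gives one $P$ satisfying this bound for every $h$. Its eigenvectors with eigenvalue above $1/2$ span a space $V$ of dimension at most $2m$, and $\operatorname{dist}(h,V)^2\le2h^\top(I-P)h$. ∎

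We turn to the lower bounds. The next lemma is a known form of the barrier method [4, 5], proved here for completeness.

**Lemma A.6.** *Let $E$ be an $M$-dimensional space of functions in $L_2(\mu)$, where $\mu$ is a probability measure. For $N\ge6M$, there are points with $N^{-1}\sum_{i\le N}f(x_i)^2\ge\frac16\int f^2d\mu$ for all $f\in E$.*

*Proof.* Let $v(x)$ list an orthonormal basis, so $\int vv^\top d\mu=I$. Suppose $Y\succ0$ and $\operatorname{tr}Y^{-1}\le1$. Then $Z=Y-I/3\succeq2Y/3$, so $\operatorname{tr}Z^{-1}\le3/2$. By averaging, some $v=v(x)$ satisfies
$$\frac{v^\top Z^{-2}v}{1+v^\top Z^{-1}v}\ge\frac{\operatorname{tr}Z^{-2}}{1+\operatorname{tr}Z^{-1}}\ge\frac13\operatorname{tr}(Z^{-1}Y^{-1})=\operatorname{tr}Z^{-1}-\operatorname{tr}Y^{-1}.$$
The Sherman–Morrison formula gives $\operatorname{tr}(Z+vv^\top)^{-1}\le1$. Starting from $Y=MI$ and iterating yields $\sum_iv_iv_i^\top\succeq(N/3-M)I\succeq(N/6)I$. ∎

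**Lemma A.7.** *Assume $\phi(0)=1/2$ and $p\ge s\ge3$. Let $\mu$ be a probability measure on $\Omega\subseteq[-1,1]^t$, and let $u_\omega=\sum_{j=1}^M\omega_ju_j$ with $M\ge2$. Suppose that, for every $\omega\in[-1,1]^M$, the function $u_\omega$ agrees on $\Omega$ with a member of $\mathcal C_{d_0}$ and $\int u_\omega^2d\mu\ge\lambda\|\omega\|_2^2$, where $\lambda>0$. If $d\ge d_0+\log_2M+5$ and $n\ge2sM$, then*
$$\mathfrak R\gtrsim sM\min\{\lambda,1/n\}.$$

*Proof.* Lemma A.6 gives $6M$ points whose empirical measure $\mu_0$ satisfies $\int u_\omega^2d\mu_0\ge\lambda\|\omega\|_2^2/6$.

On these points, Carathéodory's theorem writes $u_\omega/2=\sum_{j\le6M+1}c_jf_j$. Here the $f_j$ are trees of depth $d_0$, $c_j>0$ and $\sum c_j=1/2$. Use $h=\lceil\log_2(12M+2)\rceil$ levels of the constant split $\phi(0)$ to create $2^h$ equally likely slots. Place $f_j$ in $\lceil2^hc_j\rceil$ slots, with its leaves scaled by $2^hc_j/\lceil2^hc_j\rceil$, and put zero elsewhere. At most $2^{h-1}+6M+1\le2^h$ slots are needed. Thus $u_\omega/2$ agrees with a single depth-$d$ tree on the support of $\mu_0$.

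Take $s'=\lfloor s/3\rfloor$ disjoint blocks of $t$ coordinates, and set the other coordinates to zero. On the support of $\mu_0^{\otimes s'}$, the functions
$$\frac12\sum_{k\le s'}u_{\omega^{(k)}}(x^{(k)}),\qquad\omega\in[-1,1]^{s'M},$$
belong to $\mathcal F$. The budget allows each interaction's parents to be selected as well, with zero trees.

Restrict $\omega$ to the subspace on which every summand has mean zero. It has dimension at least $s'(M-1)$, and there the summands are orthogonal under $\mu_0^{\otimes s'}$. A second use of Lemma A.6 gives $n$ design points on which the squared empirical norm is at least $\lambda\|\omega\|_2^2/144$ throughout this subspace. The full Gram matrix therefore has $s'(M-1)$ eigenvalues at least $\lambda/144$. Apply (F3). ∎

The last lemma runs a noisy binary search (compare [10]) and then verifies its answer. Cut $\Omega=[1/4,1/2]^t$ into $R^t$ equal cubes $Q$. Let $Q^\circ$ be the concentric cube with half the side.

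**Lemma A.8.** *Let $\kappa\in\{1,2\}$. Suppose that, for each coordinate $j$, each $a\in[1/4,1/2]$ and each sign, some split on $\Omega$ vanishes where $\pm(x_j-a)\le0$ and is at least $|x_j-a|^\kappa$ elsewhere. Then there are functions $\chi_Q$ on $\Omega$, vanishing outside the interior of $Q$ and at least $1/2$ on $Q^\circ$, with the following property. Whenever all $f_Q\in\mathcal C_{d'}$, the sum $\sum_Q\chi_Qf_Q$ agrees on $\Omega$ with a member of $\mathcal C_{d'+CR^\kappa}$.*

*Proof.* Let $\delta_i=(2/3)^i/4$, and let $T$ be the first index with $\delta_T<1/(16R)$. For each coordinate, start from $[1/4,1/2]$. At stage $i<T$, the current interval has length $\delta_i$. Let $a$ lie two thirds of the way along it, and try the split for $x_j<a$ a total of
$$K_i=\lceil27(T-i)\delta_i^{-\kappa}\rceil$$
times. Keep the left two thirds if it ever fires, and the right two thirds otherwise.

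The coordinate can be lost only if it lies in the left third and the split never fires. This has probability at most $e^{-3(T-i)}$. The total failure probability is below $1/16$ per coordinate, and $\sum_iK_i\lesssim\delta_T^{-\kappa}\lesssim R^\kappa$.

Choose a cube $Q$ containing the center of the final box. For each face of $Q$, try the split that vanishes on and beyond that face $3(16R)^\kappa$ times. If each face's split fires at least once, run $f_Q$. Otherwise return zero.

Let $\chi_Q(x)$ be the probability of running $f_Q$. It vanishes outside the interior of $Q$. For $x\in Q^\circ$, a successful search selects $Q$, and each face fails with probability at most $e^{-3}$. Hence $\chi_Q(x)\ge1-6/16$.

This proves the claim when the $f_Q$ are trees. The general case follows by linearity and closure, because a product of convex hulls is the convex hull of the product. ∎

### A.3 Proof of Theorem 1

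**Parameter count.** If $2^d>n$, use $V=\mathbb R^n$ in Lemma A.1. Otherwise, note that changing every split and leaf by at most $\eta$ changes a tree by at most $(2Bd+1)\eta$, by induction on depth. There are at most $4\cdot2^d$ bounded parameters. So the trees have a uniform $1/n$-net of size $e^D$ with $D\lesssim2^d\log n$. Apply Lemma A.1 to the lines spanned by the net points, with $W\le\sigma/n$.

**Lipschitz activations.** Take $R=\lceil(2LB+1)d\rceil$ and
$$\mathcal H=\{d\,(g-g(x_Q)):g\in\mathcal G\}.\tag{A.1}$$
These functions are bounded by $1$ and are $1$-Lipschitz in $z$. Lemma A.3 with $a_v=g_v(x_Q)$ puts total coefficient at most $3B2^k/k!\lesssim2^{-k}$ on $\mathcal H^k$, which proves (i).

Condition (ii) holds because the functions depend $Cd$-Lipschitz continuously on at most three bounded parameters. Members of $\mathcal H^k$ are $k$-Lipschitz, so piecewise constants on a grid with $O(m)$ cells approximate them within $Ckm^{-1/t}$. This is (iii) with $q=2t/(t+2)$, for which $2/(2+q)=\alpha_1$. Apply Lemma A.2.

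**Smooth-step.** Take $R=\lceil(24B/\gamma+1)\sqrt d\rceil$ and $\eta=1/(4\sqrt d)$. Let $\mathcal H$ consist of all $\ell$ and $\ell_+^2$, where $\ell$ is affine in $z$ and $|\ell|\le1$ on $[-1,1]^t$. Condition (ii) is immediate.

Each split is $g_v=S(u(z))$ with $u$ affine. On the complex polydisc $|z_j|\le4$, we have $|u(z)-u(0)|\le\eta$. There are three cases.

*Case 1: $u(0)<\eta$.* Set $a_v=0$. Either $g_v$ vanishes on the cube, or $|u|\le2\eta$ there and
$$e_v=u_+^2(3-2u)=\frac1d\Big(\frac u{2\eta}\Big)_+^2\,\frac{3-2u}4 .$$
In both events $d\,e_v\in\mathcal H^2$.

*Case 2: $u(0)>1-\eta$.* Set $a_v=1$. Since $1-S(u)=S(1-u)$, again $d\,e_v\in\mathcal H^2$.

*Case 3: $\eta\le u(0)\le1-\eta$.* Set $a_v=u^2(3-2u)$ and $e_v=0$. On the polydisc, $u=a+ib$ with $a\in[0,1]$ and $|b|\le\eta$. Therefore
$$|u^2(3-2u)|\le(a^2+b^2)(3-2a+2b^2)\le S(a)+4b^2.$$
The same bound at $1-u$ gives $|a_v|+|1-a_v|\le1+8\eta^2\le1+1/d$.

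Lemma A.3 thus bounds the polynomials $c_{l,U}(z)=\sum_\iota c_{l,U,\iota}z^\iota$ throughout the polydisc. Cauchy's formula, with the sum taken inside the integral, gives
$$\sum_l\sum_{|U|=k}|c_{l,U,\iota}|\le4^{-|\iota|}\,3B\frac{(2d)^k}{k!}.$$
If $|\iota|=j$ and $|U|=k$, then $d^kz^\iota\prod_{i\in U}e_{v_i}\in\mathcal H^{2k+j}$. The total coefficient on $\mathcal H^K$ is consequently at most
$$3B\sum_{2k+j=K}(j+1)4^{-j}\frac{2^k}{k!}\le3Be^8\,2^{-K}.$$
This proves (i).

For (iii), apply Lemma A.4 with $J^t\asymp m$, and take the vectors that are quadratic on each group. Any $h\in\mathcal H^k$ has a $Ck^2$-Lipschitz gradient, so its approximation error on a group is at most $Ck^2\delta_G^2$.

Suppose none of the at most $k$ hyperplanes $\ell=0$ of $h$ crosses the group. Then $h$ is there a product of at most $2k$ affine functions bounded by $1$, and the error improves to $Ck^3\delta_G^3$. By Lemma A.4, the overall mean square error is $O(k^6J^{-5})$.

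This is (iii) with $q=2t/(t+5)$, for which $2/(2+q)=\alpha_2$. Lemma A.2 completes the proof. ∎

### A.4 Proof of Theorem 2

Fix positive integers $R,J$, and use the cubes of Lemma A.8. Put $\beta=1$ for $\kappa=1$ and $\beta=5/2$ for $\kappa=2$. Then $\alpha_\kappa=(t+2\beta)/(2t+2\beta)$.

**Claim.** In each setting, $\phi(0)=1/2$, $\phi(-1)=0$, and the hypothesis of Lemma A.8 holds. Moreover, there are a set $\Xi$ of $J^t$ frequencies, phases $\vartheta_{Q,\xi}$ and an amplitude $A\asymp J^{-t-\beta}$ such that:

- the $2J^t$ points $\pm\xi$ are $C_0R$-separated;
- for all $Q$ and $|\omega_\xi|\le1$, the function $A\sum_\xi\omega_\xi\cos(\xi^\top x+\vartheta_{Q,\xi})$ agrees on $Q$ with a member of $\mathcal C_{3R^\kappa}$.

We first deduce the theorem.

**The component term.** Consider the $M=(RJ)^t$ functions $A\chi_Q\cos(\xi^\top x+\vartheta_{Q,\xi})$. By Lemma A.8, their combinations with coefficients in $[-1,1]$ agree on $\Omega$ with members of $\mathcal C_{C_1R^\kappa}$, for a constant $C_1$. Apply (F4) on each $Q^\circ$. Under the uniform measure on $\Omega$, the Gram matrix is at least $\lambda I$ with $\lambda\asymp A^2R^{-t}$. Lemma A.7 gives
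$$\mathfrak R\gtrsim s\min\{J^{-t-2\beta},\,M/n\},\tag{A.2}$$
provided $M\ge2$, $n\ge2sM$ and $d\ge C_1R^\kappa+\log_2M+5$. The minimum equals $M/n$ whenever $J\le J_*:=(n/R^t)^{1/(2t+2\beta)}$.

Let $c_1$ be a small constant.

- If $d\ge2\log_2n$, take $R=\lfloor(c_1d)^{1/\kappa}\rfloor$ and $J=\lfloor J_*\rfloor$. Then $M/n\asymp\rho_\kappa$. Both $C_1R^\kappa+5$ and $\log_2M$ are at most $d/2$.
- Otherwise take $R=1$ and $J=\lfloor\min\{(c_12^d)^{1/t},J_*\}\rfloor$. Then $M/n\asymp\min\{2^d/n,n^{-\alpha_\kappa}\}$, and $\log_2M\le d-C_1-5$.

In both cases the assumptions give $R\ge1$, $J\ge2$ and $2sM\le2sn\rho_\kappa\le n$. So (A.2) yields the component term.

**The selection term.** Form $s$ disjoint blocks, each with $n'=\lfloor n/s\rfloor$ rows and $P=\lfloor p/s\rfloor\ge3$ columns. Set all entries outside the blocks to zero. Since $s\log p\le cn$, the Varshamov–Gilbert bound provides, in each block, columns in $\{0,1/2\}^{n'}$ at pairwise Hamming distance at least $n'/8$.

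On this design, the stump $a(1-2\phi(-2x_j))$ equals $a\mathbf 1\{x_j=1/2\}$. Select one column uniformly and independently from each block, and take $a^2=\sigma^2\log P/(5n')\le1$. Within a block, Kullback–Leibler divergences are at most $(\log P)/10$. Fano's inequality gives Bayes risk $\gtrsim\log P/n$ per block, and these risks add. Since $p\ge s^2$, we obtain $\mathfrak R\gtrsim s\log p/n$. The larger of the two lower bounds is at least half their sum.

**Proof of Claim, $\kappa=1$.** For $u\ge3$, define
$$\phi(u)=\Big(\frac12+\frac{\cos(C_0RJu)}{4C_0J}\Big)^{1/R}.$$
The base lies in $[1/4,3/4]$, so $|\phi'|\le1$. Set $\phi=0$ for $u\le-1$. On $[-1,3]$, interpolate linearly through
$$(-1,0),\ (-\tfrac12,\tfrac12),\ (0,\tfrac12),\ (\tfrac12,0),\ (1,0),\ (2,1),\ (3,\phi(3)).$$
The resulting activation is $1$-Lipschitz. On $\Omega$, we have $\phi(\pm x_j/a)=(\pm(x_j-a))_+/a$. These bias-free splits satisfy the hypothesis of Lemma A.8.

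Let $w$ range over $\{12+i/J:i\in[J]\}^t$. Then $\|w\|_2<20$, and $w^\top x\ge3$ on $\Omega$. Try this split $R$ times, returning $1/2$ if it always fires and $-1/2$ otherwise. The output is
$$\phi(w^\top x)^R-\frac12=\frac{\cos(C_0RJ\,w^\top x)}{4C_0J}.$$
The claim follows with $\xi=C_0RJw$, zero phases and $A=J^{-t-1}/(4C_0)$.

**Proof of Claim, $\kappa=2$.** Since $\gamma\le1$, the function $S(\theta^\top x+b)$ is an admissible split whenever $\|\theta\|_2\le1$ and $|b|\le4$. As $S(u)\ge u^2$ on $[0,1]$, Lemma A.8 applies. Define
$$F(u)=1-(1-S(u/R))^{R^2},\qquad\psi(u)=F(u)F(1-u)^2.$$
Then $\psi$ is supported on $[0,1]$. For unit $\theta$ and $|b|\le2$, the function $\psi(R\theta^\top(x-x_Q)-b)$ is a tree of depth $3R^2$.

On $[0,1]$, $F$ is a polynomial. On the complex disc $|u|\le2$, this polynomial is bounded by $1+e^{28}$. Its first four derivatives on $[0,1]$ are therefore bounded uniformly in $R$. Also $F(0)=F'(0)=0$, $F''(0+)=6$ and $F(1)\ge1-1/e$.

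Hence $\psi$ and $\psi'$ vanish at both endpoints, $\psi''(1-)=0$, and $\psi''(0+)\ge2$. Four integrations by parts give
$$\hat\psi(k):=\int_0^1\psi(u)e^{-2\pi iku}du=\frac{\psi''(0+)}{(2\pi ik)^3}+O(k^{-4}).$$
So there is an absolute integer $k_0\ge C_0$ with $|\hat\psi(k)|\gtrsim k^{-3}$ for all integers $k\ge k_0$.

We now place many frequencies along each direction, following the lower bounds for shallow networks [11, 20]. Let $k$ range over $k_0\{J+1,\dots,2J\}$, and let $\tilde\psi$ be the $1$-periodic extension of $\psi|_{[0,1]}$. For $|\omega_k|\le1$,
$$\sum_k\omega_k\cos(2\pi ku)=\int_0^1\tilde\psi(u-b)\nu(b)\,db,\qquad\nu(b)=\operatorname{Re}\sum_k\frac{\omega_ke^{2\pi ikb}}{\hat\psi(k)}.$$
Parseval's identity gives $\|\nu\|_1\le\|\nu\|_2\lesssim J^{7/2}$.

On $Q$, the variable $u=R\theta^\top(x-x_Q)$ satisfies $|u|\le1$, so $\tilde\psi(u-b)=\sum_{j=0}^2\psi(u-b+j)$. The cosine sum therefore agrees on $Q$ with a member of $CJ^{7/2}\mathcal C_{3R^2}$.

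For $t=1$, take $\theta=1$. For $t=2$, take $\theta_l=(\cos(l/J),\sin(l/J))$ with $l\in[J]$. The frequencies $\pm2\pi kR\theta$ are $k_0R$-separated. Summing over the $J^{t-1}$ directions proves the claim with $A\asymp J^{-(t-1)-7/2}=J^{-t-5/2}$. ∎

### A.5 Proof of Theorem 3

Suppose that, for every $J$, all splits lie uniformly within $CJ^{-\beta}$ of a space of dimension $O(J^t)$. Then every weighted matrix satisfies $\sum_{j>m}\tau_j^2\lesssim m^{-2\beta/t}$, so $\tau_m\lesssim m^{-1/2-\beta/t}$. Hence
$$q^*\le\frac{2t}{t+2\beta}.\tag{A.3}$$
Under (A1), piecewise constants give this with $\beta=1$.

**Part (1).** If $q^*=1$, then $t=2$ and the claim follows from Theorem 1. Otherwise choose $q^*<q_0<q_1<\min\{q,1\}$. Use the family (A.1) with any $R\ge(2LB+1)d$. Conditions (i) and (ii) of Lemma A.2 hold as before.

A weighted matrix $X$ of $\mathcal H/d$ is a weighted matrix of $\mathcal G$ minus a matrix of rank at most one and norm at most $1$. By (F2), $\sum_j\tau_j(X)^{q_0}\le\|\mathcal G\|_{q_0}^{q_0}+1$. Its Frobenius norm also gives $\tau_1(X)\le2LB/R$. Therefore
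$$\|\mathcal H\|_{q_1}^{q_1}\le d^{q_1}(2LB/R)^{q_1-q_0}\big(\|\mathcal G\|_{q_0}^{q_0}+1\big).$$
For $R=\lceil Cd^{q_1/(q_1-q_0)}\rceil$, we get $\|\mathcal H\|_{q_1}\le1/2$.

Lemma A.5 now shows that $\|\bigcup_k\mathcal H^k\|_{q_1}\lesssim1$, and its last assertion gives (iii) with index $q_1$. Apply Lemma A.2, and absorb the logarithm using $q_1<q$.

**Part (2).** For infinitely many $M$, some weighted matrix $[\sqrt{\mu_i\nu_k}\,g_k(x_i)]$ has $\tau_M\ge M^{-1/q}$. Otherwise, since $\tau_1\le1$, we would have $\|\mathcal G\|_{q'}<\infty$ for every $q'>q$, contradicting $q<q^*$.

Let $b_1,\dots,b_M$ be its leading right singular vectors, and put
$$u_j=M^{-1/2}\sum_k\sqrt{\nu_k}\,b_{jk}\,g_k.$$
By Cauchy–Schwarz, $\sum_j\omega_ju_j\in\mathcal C_1$ whenever all $|\omega_j|\le1$. The Gram matrix in $L_2(\mu)$ is $\operatorname{diag}(\tau_j^2/M)\succeq M^{-1-2/q}I$.

Take $n=\lceil M^{1+2/q}\rceil$. For large $M$, Lemma A.7 applies at every depth $d\ge\log_2n$. It gives $\mathfrak R\gtrsim sM/n\asymp s\,n^{-2/(2+q)}$.

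**Part (3).** Given $q\in(0,2t/(t+2)]$, let $\beta=t(1/q-1/2)\ge1$. On $[-3B,3B]$, define
$$\phi(u)=\frac12+\frac1{16B}\Big(2u+\sum_{j\ge1}j^{-2}2^{-j\beta}\sin(2^ju)\Big),$$
and extend it by constants. It is Lipschitz, nondecreasing and takes values in $[0,1]$.

The functions $2^{-j\beta}\sin(2^ju)$ have uniformly bounded $C^\beta$ norms. So $\phi\in C^\beta[-3B,3B]$, and this interval contains all split arguments. Piecewise polynomial approximation and (A.3) give $q^*\le q$.

Conversely, for $\|w\|_2\le B$,
$$\frac1{2\pi}\int_{-\pi}^{\pi}\phi(w^\top x+b)\cos(2^jb)\,db=\frac{2^{-j\beta}}{32Bj^2}\sin(2^jw^\top x),$$
and this function belongs to $\mathcal C_1$. Let $w$ range over $\pi2^{-j}[2^j]^t$. The resulting $M=2^{jt}$ functions are orthogonal under the uniform measure on $[-1,1]^t$. After division by $M$, they satisfy Lemma A.7 with $\lambda\asymp j^{-4}M^{-1-2/q}$.

Take $s=p=3$, $n=\lceil1/\lambda\rceil$ and $d=\lceil\log_2n\rceil$. Then $\mathfrak R\ge n^{-2/(2+q)-o(1)}$ as $j\to\infty$. Part (1) forces $q^*\ge q$. ∎

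### A.6 Theory Discussion

A Lipschitz function of $t$ variables can be approximated within $m^{-1/t}$ using $m$ coordinates. For the full Lipschitz ball, the residual is unconstrained at that scale. Balancing $m/n$ against $m^{-2/t}$ gives the exponents $2/3$ and $1/2$ of [7]. For a tree, the residual is locally an average over a family with few parameters. Its statistical cost is only $m^{-1/t}/\sqrt n$, up to logarithms, which gives $3/4$ and $2/3$.

Depth determines how many of these local problems can be posed independently. If a split leaves zero linearly, $d$ trials detect a displacement of order $1/d$. If it leaves zero quadratically, as the smooth-step does, they detect a displacement of order $1/\sqrt d$. This accounts for the factors $d^t$ and $d^{t/2}$.
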